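# Coarse Q-learning at the Density Threshold: Convergence, Ties, and Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jehiel and Satpathy show that Coarse Q-learning converges to a unique equilibrium, with limiting indifference, when singleton menus pay enough. We determine how much is enough. Normalize payoffs in the other menus to $[0,1]$. Let $\rho$ be the maximum, over groups of classes, of the odds that a menu contained in the group is not a singleton. If singleton payoffs exceed $1+\rho$, learning converges globally at every high sensitivity, even when the dynamics are not cooperative. No smaller function of $\rho$ has this property. Arbitrarily close below the threshold, open sets of decision problems approximate any smooth dissipative flow on a globally attracting manifold, at all high sensitivities. In particular, almost every trajectory can approach a chaotic attractor. We also identify which classes are tied when singleton payoffs are large, and find the exact threshold for total indifference under every menu distribution.

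**Keywords:** Coarse Q-learning, Valuation Equilibrium, Global Stability, Chaos

**JEL Codes:** C62, C73, D83

## 1 Introduction

Nora buys lunch from whichever food trucks park near her office. She keeps one score per cuisine, usually picks the best-scoring cuisine on offer, and revises its score after the meal. On some days only one cuisine is available. Suppose the meals on those days are better than on days when cuisines compete. A cuisine that she rates highly is then eaten on many competitive days, so its score falls. How much better must the uncontested meals be for this correction to guarantee that her scores settle?

Jehiel and Satpathy (2026a), henceforth JS, introduce this process as Coarse Q-learning (CQL). Their central result, Theorem 5, says that sufficiently high payoffs in singleton menus yield a unique, globally stable steady state, with some classes tied in the high-sensitivity limit. Their proof raises singleton payoffs until the dynamics are cooperative everywhere. With competitive payoffs in $[0,1]$, this can require singleton payoffs of $1+\Delta$, where $\Delta$ is a weighted *maximum degree* of the menu system. They also exhibit a limit cycle at lower payoffs (their Theorem 4), and leave the intermediate range open.

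We show that the right statistic is the *maximum density* $\rho$, which can be smaller than $\Delta$ by an arbitrarily large factor. There are three findings.

First, singleton payoffs above $1+\rho$ guarantee uniqueness and global exponential convergence once sensitivity exceeds an explicit bound. A second threshold $1+\bar\rho$, with $\rho\le\bar\rho\le\Delta/2$, works at every sensitivity. Neither threshold can be lowered (Theorem 2).

Second, density determines who is tied with whom. For generic menu probabilities and large singleton payoffs, the densest group of classes is tied at the bottom, the densest remaining group is tied above it, and so on. We also give a necessary and sufficient condition for all classes to be tied (Theorem 3).

Third, below the threshold any smooth dissipative flow can be approximated as the global long-run behavior of CQL. This holds on an open set of decision problems and at all high sensitivities (Theorem 4).

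The mechanism is that tied classes share their competitive menus. What matters is therefore how far singleton payoffs are diluted for a group, rather than for one class. Above the threshold, no group can be diluted to the level of the best competitive payoff, so every competitive choice is disappointing on average. Below it, some competitive choices can be pleasant surprises, and feedback between groups can take either sign.

Section 2 sets out the model, Section 3 gives examples, and Section 4 states the results. Sections 5–7 cover their scope, earlier work, and open questions. The theorems are proved in the appendix.

## 2 Model

### 2.1 Primitives

We use the reduced decision trees of JS. There is a set $\mathcal S$ of $n\ge2$ similarity classes. A nonempty menu $\omega\subseteq\mathcal S$ is drawn with probability $p(\omega)$, and class $s\in\omega$ has expected payoff $\pi_s(\omega)$. Only menus in the support of $p$ are considered. A menu is *competitive* if $|\omega|\ge2$. Write $q_s=p(\{s\})$ and $q_{\min}=\min_s q_s$. Throughout we maintain Assumption 4.1 of JS.

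**Assumption 2.1.** *Every $q_s$ is positive, and the graph joining classes that share a menu is connected.*

Given valuations $\mathbf v\in\mathbb R^{\mathcal S}$ and sensitivity $\beta\ge0$, set
$$
\sigma^s_\omega(\mathbf v)=\frac{e^{\beta v_s}}{\sum_{k\in\omega}e^{\beta v_k}},\qquad
\Lambda_s(\mathbf v)=\sum_{\omega\ni s}p(\omega)\sigma^s_\omega(\mathbf v),\qquad
g_s(\mathbf v)=\frac{\sum_{\omega\ni s}p(\omega)\sigma^s_\omega(\mathbf v)\pi_s(\omega)}{\Lambda_s(\mathbf v)}.
$$
Thus $\Lambda_s$ is the probability of choosing $s$, and $g_s$ is the mean payoff when $s$ is chosen.

A **$z$-tree** is a tree whose competitive payoffs lie in $[0,1]$ and whose singleton payoffs are all at least $z$. The first requirement is a normalization, since a positive affine change of payoffs only rescales $\beta$. Openness and genericity refer to $(p,\pi)$ with the support of $p$ fixed.

### 2.2 Learning Dynamics and Steady States

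The mean-field dynamics of JS are
$$\dot{\mathbf v}=g(\mathbf v)-\mathbf v.\tag{1}$$
As $g$ depends only on valuation differences, (1) induces *relative dynamics* on $\mathbb R^{\mathcal S}/\mathbb R\mathbf 1$.

The revised version of their paper (Jehiel and Satpathy, 2026b) studies the *sample-average process*. There each valuation is the average of a positively weighted prior and the payoffs observed from that class. Its mean field is
$$\dot v_s=\frac{\Lambda_s(\mathbf v)}{x_s}\bigl(g_s(\mathbf v)-v_s\bigr),\qquad \dot x_s=\Lambda_s(\mathbf v)-x_s,\tag{2}$$
where $\mathbf x$ is a strictly positive probability vector of visit frequencies. We assume finite payoff variances. By their Proposition 1, the limit set of valuations and frequencies is then almost surely a nonempty compact invariant set of (2).

A *smooth valuation equilibrium* (SVE) is a fixed point of $g$. A *valuation equilibrium* (VE) consists of valuations and menu-wise choice probabilities such that only highest-valued available classes are chosen, and each valuation is the mean payoff of its class when chosen. Both exist, and every limit of SVE as $\beta\to\infty$ is a VE (JS, Theorem 1).

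**Definition 1.** *Learning settles* at $\beta$ if there is a unique SVE $\mathbf v^*$ and:

- every solution of (1) satisfies $\|\mathbf v(t)-\mathbf v^*\|_\infty\le e^{-t}\|\mathbf v(0)-\mathbf v^*\|_\infty$;
- every solution of (2) converges to $(\mathbf v^*,\Lambda(\mathbf v^*))$;
- the sample-average valuations converge to $\mathbf v^*$ almost surely.

### 2.3 Density, Load, and Degree

For $A\subseteq\mathcal S$, write $q(A)=\sum_{s\in A}q_s$ and $\Lambda(A)=\sum_{s\in A}\Lambda_s$. Let $c(A)$ be the total probability of competitive menus contained in $A$, and put $P(A)=q(A)+c(A)$. The *density*, *load* and *degree* of $p$ are
$$
\rho=\max_{A\ne\emptyset}\frac{c(A)}{q(A)},\qquad
\bar\rho=\max_s\frac1{q_s}\sum_{\omega\ni s,\,|\omega|\ge2}\frac{p(\omega)}{|\omega|},\qquad
\Delta=\max_s\frac1{q_s}\sum_{\omega\ni s,\,|\omega|\ge2}p(\omega).
$$
Dividing each competitive menu equally among its members shows that $\rho\le\bar\rho\le\Delta/2$. When each class's competitive payoffs span $[0,1]$, the bound used by JS (their Assumption A.1) reads $z>1+\Delta$ for a common singleton payoff $z$.

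Rescaling $p$ changes neither these statistics nor $g$, so we often specify menus by unnormalized weights.

## 3 Illustrations

### 3.1 Example: Convergence without Cooperativity

Class 1 shares a binary menu with each other class. These $n-1$ menus and the $n$ singletons are equally likely. Then $\Delta=n-1$, whereas $\rho=(n-1)/n$.

Let class 1 earn $1$ against class 2 and $0$ against the others. The bound of JS asks for singleton payoffs above $n$. Theorem 2 shows that, at high sensitivity, a singleton payoff of $2$ suffices for every $n$.

At that payoff, $g_1(\mathbf 1)=5/(n+1)$. For $\beta>0$, the derivative $\partial g_1/\partial v_2$ has the sign of $g_1-1$, so it is negative at $\mathbf 1$ when $n\ge5$. The dynamics are therefore not cooperative.

### 3.2 Example: Multiplicity Just Below the Threshold

Let $1<z<1+r$. Choose $a\in(z-1,r)$ and put $\delta=r-a$. There are four classes:

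- each singleton has weight $1$ and pays $z$;
- the menus $\{1,2\}$ and $\{3,4\}$ have weight $2a$ and pay $0$;
- the menus $\{2,3\}$ and $\{1,4\}$ have weight $2\delta$ and pay $1$.

Here $\rho=\bar\rho=r$. Consider valuations with $v_1=v_2$ and $v_3=v_4$. Put $u=v_1-v_3$ and $\sigma=(1+e^{-\beta u})^{-1}$. Such SVE correspond to the solutions of
$$u=G(\sigma)-G(1-\sigma),\qquad G(\sigma)=\frac{z+2\delta\sigma}{1+a+2\delta\sigma}.$$
The right side is odd and bounded in $u$. Its slope at zero is $\beta G'(1/2)/2$, and $G'>0$ because $z<1+a$. Hence there are at least three SVE for every large $\beta$.

### 3.3 Example: Two Tiers of Indifference

Take four singletons of weight $1$, and menus $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ of weights $6$, $1$, $3$. The densest group is $\{1,2\}$, with density $3$. The remaining competitive weight is $4$, or $2$ for each remaining class. By Theorem 3, whatever the competitive payoffs, a large singleton payoff $z$ forces
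$$v_1=v_2\approx z/4<v_3=v_4\approx z/3$$
in every VE.

## 4 Results

### 4.1 A One-Point Test for Global Stability

Call $\mathbf b\in\mathbb R^{\mathcal S}$ a *ceiling* if $b_s\ge\pi_s(\omega)$ for every competitive menu $\omega$ and every $s\in\omega$.

**Theorem 1.** *Fix a tree and $\beta\ge0$. If some ceiling $\mathbf b$ satisfies $g(\mathbf b)\ge\mathbf b$, then learning settles. In particular, learning settles whenever some SVE is a ceiling.*

The bound of JS makes $g(\mathbf v)$ a ceiling at every $\mathbf v$. Theorem 1 needs this only at one equilibrium, so it contains the uniqueness and stability parts of their Theorem 5. When all competitive menus are binary and $\beta>0$, it says that cooperativity at a single steady state implies global convergence.

Informally, the class that is most overvalued relative to such an equilibrium wins at least its equilibrium share of each competitive menu. Those menus all disappoint, so its valuation falls.

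### 4.2 The Sharp Threshold

**Theorem 2.**

*(i) In a $z$-tree with $z\ge1+\bar\rho$, learning settles at every $\beta\ge0$.*

*(ii) In a $z$-tree with $z>1+\rho$, learning settles at every*
$$\beta\ge\frac1\eta\log\frac{n\theta}{\eta\,q_{\min}},\qquad\text{where }\ \theta=\frac z{1+\rho},\quad \eta=\frac{\theta-1}{n}.$$

*(iii) Neither threshold can be lowered. For every $r>0$ and $z<1+r$, some four-class $z$-tree with $\rho=\bar\rho=r$ has several SVE at all large $\beta$.*

*(iv) The restriction on $\beta$ in (ii) cannot be dropped. For every $z$ and $r>0$, some four-class $z$-tree with $\rho<r$ has several SVE at some $\beta$.*

To see why density appears, consider the lowest-valued group $A$ in a VE. Its members are chosen only in menus contained in $A$. Their valuation is therefore at least $zq(A)/P(A)\ge z/(1+\rho)$. When this exceeds $1$, nearby SVE are ceilings.

### 4.3 The Pattern of Indifference

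Set $A_0=\emptyset$. While $A_{j-1}\ne\mathcal S$, define
$$\rho_j=\max_{A\supsetneq A_{j-1}}\frac{c(A)-c(A_{j-1})}{q(A\setminus A_{j-1})},$$
and let $A_j$ be the union of the maximizers. The *tiers* are the sets $T_j=A_j\setminus A_{j-1}$. Call $p$ *regular* if the maximizer is unique at every step.

**Theorem 3.**

*(i) Fix a tree and add $z$ to every singleton payoff. For all large $z$, every VE values each class in $T_i$ strictly below each class in $T_j$ whenever $i<j$. For $s\in T_j$, the ratio $v_s/z$ tends to $1/(1+\rho_j)$, uniformly over VE. If $p$ is regular, as it is generically, then for all large $z$ two classes are tied in a VE if and only if they belong to the same tier.*

*(ii) Fix $p$ and $1\le z\le z'$. Consider all $z$-trees with menu distribution $p$ and singleton payoffs at most $z'$. Every VE of every such tree ties all classes if and only if*
$$z\,\frac{q(A)}{P(A)}\ \ge\ 1+(z'-1)\,\frac{q(\mathcal S\setminus A)}{1-P(A)}\qquad\text{for all }\emptyset\ne A\subsetneq\mathcal S.\tag{3}$$

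Theorem 5 of JS guarantees that at least two classes are tied. Part (i) identifies all the ties, and shows that generically they depend on menu probabilities alone.

With $z'-z$ fixed, (3) holds for large $z$ exactly when $q(A)/P(A)>q(\mathcal S)$ for every nonempty proper $A$. Jehiel and Satpathy (2026b, Section 3.5.1) already give this as a sufficient condition for total indifference at large singleton payoffs. Part (ii) adds its necessity for a payoff-independent guarantee, and the exact payoff at which the guarantee begins.

### 4.4 Arbitrary Dynamics Below the Threshold

A *box* is a product of compact intervals with nonempty interior. A vector field on a box is *inward* if its normal component points strictly inward on every face.

**Definition 2.** A vector field $X$ *reduces to* an inward field $F$ on a box $B$ if there is a $C^1$ embedding $\iota$ of $B$ into the state space of $X$ such that:

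- $\iota$ carries forward trajectories of $F$ to trajectories of $X$;
- for every trajectory $x(t)$ of $X$ there is a trajectory $y(t)$ of $F$, defined from some time on, with $|x(t)-\iota(y(t))|\to0$.

A reduction thus accounts for the long-run behavior of every trajectory. Reductions compose.

**Theorem 4.** *Let $r>0$, $z<1+r$ and $\varepsilon>0$. Let $F$ be a smooth inward field on $Q=[-1,1]^d$. There are a nonempty open set $\mathcal U$ of $z$-trees with $\rho\le\bar\rho<r$, using only singleton and binary menus, and constants $\lambda>0$ and $\hat\beta<\infty$ with the following property.*

*For every tree in $\mathcal U$ and every $\beta\ge\hat\beta$, the relative dynamics of (1) reduce to $\lambda\beta\tilde F$, for some $\tilde F$ with $\|\tilde F-F\|_{C^1(Q)}<\varepsilon$.*

The construction joins classes in pairs through a frequent, low-paying menu, as in Example 3.2. Each pair moves as one unit, with a valuation below $1$. Rare menus between pairs can pay more or less than this valuation, so they create couplings of either sign. We arrange these couplings into a network that computes $F$.

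**Corollary 1.** *Let $r>0$ and $z<1+r$, and fix a smooth Anosov flow on a closed connected manifold $M$. There is a nonempty open set of $z$-trees with $\bar\rho<r$ on which the following hold for all $\beta$ above a common bound.*

*(i) Every SVE is linearly unstable under both (1) and (2).*

*(ii) From Lebesgue-almost every initial condition, the relative valuations under (1) approach an invariant copy of $M$, on which the flow is topologically equivalent to the given one.*

For instance, take the geodesic flow of a closed hyperbolic surface. Almost every trajectory then approaches an attractor with positive topological entropy and infinitely many periodic orbits.

## 5 Discussion

### 5.1 The Meaning of Sharpness

The thresholds in Theorem 2 are the best guarantees that can be stated in terms of $\rho$ and $\bar\rho$, at every positive value of these statistics. A particular tree may converge below them. We do not decide the boundary case $z=1+\rho<1+\bar\rho$ at high sensitivity. The threshold (3), in contrast, is exact for each menu distribution separately.

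### 5.2 Scope of the Instability Result

The number of classes in Theorem 4 depends on $F$ and $\varepsilon$. The coordinates on $Q$ are fixed linear combinations of the log-odds $\beta(v_s-v_k)$. Long-run valuation gaps are thus of order $1/\beta$, but the fluctuations in choice probabilities do not vanish as $\beta$ grows. The learner is nearly indifferent among all classes while her behavior keeps changing.

Theorem 4 concerns (1). For (2), we establish multiplicity and instability below the threshold, but we do not describe the attractors.

## 6 Related Literature

Valuation equilibrium is due to Jehiel and Samet (2007). The model, the singleton-payoff comparative static, and the three phenomena of indifference, multiplicity and cycling are due to JS. Their revision (2026b) treats sample averages and proves global convergence under a self-correcting feedback condition, for which it gives further primitive sufficient conditions. It also obtains almost-sure cycling on an open set of three-class trees, and the sufficient condition for total indifference discussed in Section 4.3. Satpathy (2026) carries self-correcting feedback and cycling to Markov decision problems. We add the one-point test, the optimal thresholds, the full pattern of ties, and universality below the threshold.

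Following the largest deviation from equilibrium is a classical argument, both for gross substitutes (Arrow, Block and Hurwicz, 1959) and for Q-learning (Tsitsiklis, 1994). The tiers are also a known combinatorial object. They are the decomposition underlying Fujishige's (1980) lexicographically optimal base, which reappears in egalitarian allocation (Dutta and Ray, 1989) and load balancing (Hajek, 1990). Theorem 3 shows that coarse learning selects this decomposition.

Universality results go back to Smale (1976) for competing species. Andrade, Frongillo and Piliouras (2021) give one for replicator dynamics. Our proof uses the method of realization of vector fields of Poláčik (1991). Its combination with sigmoidal approximation and fast auxiliary units comes from Vakulenko (2000) and Vakulenko and Radulescu (2011). The additional work here is to use only pairwise logit comparisons, to respect the payoff and density constraints, and to control all initial conditions at all large $\beta$.

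## 7 Conclusion

The density of the menu system determines how large singleton payoffs must be to guarantee convergence at high sensitivity. Its successive refinements determine which categories end up tied. Immediately below the threshold, a single learner in a stationary environment can approximate any smooth dissipative flow. It remains open whether sample averaging is universal in the same sense, and how few classes suffice for chaos near the threshold.

## A Appendix: Omitted Proofs

Auxiliary symbols are local to each subsection.

### A.1 Theorem 1

**Lemma A.1.** *Let $\mathbf b$ be a ceiling. If $s$ minimizes $v_k-b_k$ over $k$ and $g_s(\mathbf b)\ge b_s$, then $g_s(\mathbf v)\ge b_s$. If $s$ maximizes $v_k-b_k$ and $g_s(\mathbf b)\le b_s$, then $g_s(\mathbf v)\le b_s$.*

*Proof.* We have
$$\Lambda_s(\mathbf v)\bigl(g_s(\mathbf v)-b_s\bigr)=q_s\bigl(\pi_s(\{s\})-b_s\bigr)-\sum_{\omega\ni s,\,|\omega|\ge2}p(\omega)\sigma^s_\omega(\mathbf v)\bigl(b_s-\pi_s(\omega)\bigr).\tag{4}$$
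In the first case $v_k-v_s\ge b_k-b_s$ for all $k$, so $\sigma^s_\omega(\mathbf v)\le\sigma^s_\omega(\mathbf b)$. The factors $b_s-\pi_s(\omega)$ are nonnegative. Hence (4) is at least its value at $\mathbf v=\mathbf b$, which is nonnegative. The second case is symmetric. $\square$

*Proof of Theorem 1.*

**Step 1: Some SVE is a ceiling.** Let $C$ exceed all payoffs and all $b_s$. By Brouwer's theorem, the coordinatewise maximum $\mathbf v\mapsto\max\{\mathbf b,g(\mathbf v)\}$ has a fixed point $\mathbf v^*$ in $\prod_s[b_s,C]$. If $g_s(\mathbf v^*)<b_s$, then $v^*_s=b_s$. So $s$ minimizes $v^*_k-b_k$, contradicting Lemma A.1. Thus $\mathbf v^*=g(\mathbf v^*)\ge\mathbf b$.

**Step 2: Contraction.** Suppose $\dot v_s=\lambda_s(t)(g_s(\mathbf v)-v_s)$ with $\lambda_s(t)\ge\lambda_0>0$. The function $E(t)=\|\mathbf v(t)-\mathbf v^*\|_\infty$ is locally Lipschitz.

If $v_s-v_s^*=E$, then Lemma A.1 with ceiling $\mathbf v^*$ gives $g_s(\mathbf v)\le v_s^*$, so $\dot v_s\le-\lambda_0E$. If $v_s-v_s^*=-E$, it likewise gives $\dot v_s\ge\lambda_0E$. Hence $\dot E\le-\lambda_0E$ almost everywhere, and
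$$E(t)\le e^{-\lambda_0t}E(0).$$

For (1), take $\lambda_0=1$. Applied to a constant solution, the estimate also proves uniqueness. For (2), we have $\min\{x_s(0),q_s\}\le x_s\le1$ and $\Lambda_s\ge q_s$, so we may take $\lambda_0=q_{\min}$. Then $\mathbf v\to\mathbf v^*$, and the linear equation for $\mathbf x$ gives $\mathbf x\to\Lambda(\mathbf v^*)$.

**Step 3: Sample averages.** Almost surely the limit set $L$ is compact and invariant under (2). Invariance and Step 2 give $\max_LE\le e^{-q_{\min}}\max_LE$. Thus $E=0$ on $L$. $\square$

### A.2 Theorem 2

**(i)** The vector $\mathbf 1$ is a ceiling, and $\sigma^s_\omega(\mathbf 1)=1/|\omega|$. At $\mathbf v=\mathbf b=\mathbf 1$, expression (4) is at least $q_s(z-1-\bar\rho)\ge0$. Apply Theorem 1.

**(ii)** Let $\mathbf v$ be an SVE. By Theorem 1 it suffices to show $\mathbf v\ge\mathbf 1$. Suppose not. Then at most $n-1$ valuations exceed $1$, so one of the intervals
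$$(1+j\eta,\ 1+(j+1)\eta],\qquad j=0,\dots,n-1,$$
contains no valuation. For this $j$, let $A=\{s:v_s\le1+j\eta\}$, which is nonempty. Valuations in $A$ are at most $\theta-\eta$, and every valuation outside $A$ exceeds them by more than $\eta$.

In a menu not contained in $A$, the members of $A$ are chosen with total probability at most $ne^{-\beta\eta}$. Therefore
$$\Lambda(A)\le P(A)+ne^{-\beta\eta}\le(1+\rho)q(A)+ne^{-\beta\eta}.$$
Since $\mathbf v=g(\mathbf v)$ and competitive payoffs are nonnegative,
$$zq(A)\le\sum_{s\in A}\Lambda_sv_s\le(\theta-\eta)\Lambda(A)<zq(A)-\eta q(A)+\theta ne^{-\beta\eta}.$$
Thus $\eta q_{\min}<\theta ne^{-\beta\eta}$, contrary to the bound on $\beta$.

**(iii)** Increase $z$ if necessary so that $1<z<1+r$, and use Example 3.2.

**(iv)** We may assume $z\ge1$. Give the four singletons weights $1,1,N,N^3$ and payoff $z$. Give $\{1,2\}$ weight $r$ and payoffs $1$. Give $\{1,3\}$, $\{2,3\}$, $\{3,4\}$ weights $2z-1$, $2z-1$, $N^2$ and payoffs $0$. Groups containing class 3 or 4 have density $O(1/N)$, so $\rho=r/2$ for large $N$.

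Put $m=(z+r)/(2z+r)\in(\tfrac12,1)$ and $\epsilon=(m-\tfrac12)/3$. Consider the box
$$|v_1-m|\le\epsilon,\qquad|v_2-\tfrac12|\le\epsilon,\qquad0\le v_3\le\epsilon,\qquad0\le v_4\le z.$$
The functions $g_1,g_2$ do not depend on $N$. As $\beta\to\infty$, they tend to $m$ and $\tfrac12$ uniformly on the box. Fix a large $\beta$. Then $g_3\to0$ uniformly on the box as $N\to\infty$, and $g_3,g_4$ always lie in $[0,z]$.

So for large $N$ the map $g$ sends the box into itself, and the box contains an SVE with $v_1>v_2$. Exchanging classes 1 and 2 gives a second SVE. $\square$

### A.3 Theorem 3

Any choice profile satisfies $\Lambda(A)\ge P(A)$ for every $A$. In a VE, equality holds if every class in $A$ is valued strictly below every class outside $A$.

**(i)** Take any sequence $z\to\infty$ and any corresponding VE. It suffices to prove the assertions along a subsequence.

Pass to a subsequence on which the choice frequencies converge to some $\Lambda$, and the sets of equally valued classes are fixed. List these sets as $B_1,\dots,B_l$ in increasing order of valuation. Put $L_i=B_1\cup\dots\cup B_i$ and $L_0=\emptyset$.

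Consistency gives $v_s/z\to q_s/\Lambda_s$. Hence $\Lambda_s=(1+r_i)q_s$ on $B_i$, for some $r_1\ge\dots\ge r_l$. Also $\Lambda(L_i)=P(L_i)$.

Suppose $A_{j-1}=L_i$ with $i<l$, as holds for $j=1$ and $i=0$. For $A\supsetneq L_i$,
$$c(A)-c(L_i)\le\Lambda(A\setminus L_i)-q(A\setminus L_i)\le r_{i+1}\,q(A\setminus L_i).$$
Let $i'$ be the last index with $r_{i'}=r_{i+1}$. Both inequalities are equalities for $A=L_{i+1},\dots,L_{i'}$. The second is strict unless $A\subseteq L_{i'}$. Therefore $\rho_j=r_{i+1}$ and $A_j=L_{i'}$. If $p$ is regular, then $i'=i+1$.

By induction, the tiers are unions of consecutive sets $B_i$, in increasing order, and $v_s/z\to1/(1+\rho_j)$ on $T_j$. Under regularity, each tier is a single $B_i$.

For genericity, note that every $\rho_j$ is positive, because each class belongs to a competitive menu. Two distinct maximizers $A,A'$ therefore give an identity
$$\alpha\,q(A'\setminus A_{j-1})=\alpha'\,q(A\setminus A_{j-1}),$$
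where $\alpha,\alpha'>0$ are sums of competitive menu probabilities. This is a nontrivial homogeneous polynomial equation in $p$. Only finitely many such equations can arise, so regularity holds on an open dense set of full measure.

**(ii)** Suppose a VE does not tie all classes, and let $A$ be its lowest-valued group. Then $\Lambda(A)=P(A)$. The common valuation on $A$ is at least the left side of (3). The $\Lambda$-weighted average valuation outside $A$ is at most the right side. That average is strictly larger than the valuation on $A$, so (3) fails.

Conversely, suppose (3) fails at $A$. Give classes in $A$ singleton payoff $z$ and competitive payoffs $0$. Give the others singleton payoff $z'$ and competitive payoffs $1$. In any VE, the $\Lambda$-weighted average valuations on $A$ and on its complement are
$$z\,\frac{q(A)}{\Lambda(A)}\qquad\text{and}\qquad1+(z'-1)\frac{q(\mathcal S\setminus A)}{1-\Lambda(A)}.$$
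As $\Lambda(A)\ge P(A)$, the first is strictly smaller. So no VE of this tree ties all classes. $\square$

### A.4 Theorem 4

We use two published results.

**Approximation** (Pinkus, 1999, Theorem 4.1). If $\psi\in C^1(\mathbb R)$ is not a polynomial, then linear combinations of the functions $\psi(a\cdot y+b)$ approximate any $C^1$ function on $\mathbb R^d$, together with its first derivatives, uniformly on any compact set.

**Persistence** (Fenichel, 1971; Hirsch, Pugh and Shub, 1977, Theorem 4.1). Let $M$ be a compact boundaryless invariant manifold of a $C^1$ field. Suppose it is *normally attracting*: the linearized flow contracts normal directions exponentially, and at a faster rate than any tangent direction. Then $M$ has an open neighborhood $V$ with the following property. Every sufficiently $C^1$-close field has an invariant $C^1$ manifold $\tilde M$, and each of its trajectories starting in $V$ is asymptotic to a trajectory on $\tilde M$. Moreover, $\tilde M\to M$ in $C^1$ as the perturbation vanishes.

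We first put persistence in the form needed.

**Lemma A.2.** *Let $B,Z$ be boxes. Let $f(y,\xi)$, $k(y,\xi)$ and $\chi(y)$ be smooth on the ambient Euclidean spaces, with $\chi(B)\subset\operatorname{int}Z$. Suppose that, for each $y$, the point $\chi(y)$ is a globally attracting zero of $\dot\xi=k(y,\xi)$ with Hurwitz Jacobian.*

*For every $\epsilon>0$ there is $\varrho>0$ such that the following holds. Suppose $0<\kappa<\varrho$, the pair $(\tilde f,\tilde k)$ is within $\varrho$ of $(f,k)$ in $C^1(B\times Z)$, and $\tilde X=(\tilde f,\tilde k/\kappa)$ is inward on $B\times Z$. Then $\tilde X$ reduces, through a graph over $B$, to a field within $\epsilon$ of $f(y,\chi(y))$ in $C^1(B)$.*

*Proof.* Place $B$ in a large flat torus $\mathbb T$. Choose a smooth map $\vartheta$ from $\mathbb T$ to the ambient space of $B$ that is the identity near $B$. The field $X_0=(0,k(\vartheta(y),\xi))$ has the graph of $\chi\circ\vartheta$ as a compact, normally attracting manifold of zeros.

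On $B\times Z$, the difference $\kappa\tilde X-X_0$ has $C^1$ norm $O(\varrho)$. Extend it to the whole space with the same order of bound. For small $\varrho$, persistence gives an invariant graph $\xi=\tilde\chi(y)$, with $\tilde\chi$ close to $\chi$ in $C^1(B)$.

Every $X_0$-trajectory from $B\times Z$ enters the neighborhood $V$. By compactness, the same holds for the perturbed field when $\varrho$ is small. So every perturbed trajectory from $B\times Z$ is asymptotic to one on the graph.

Since $\tilde X$ is inward, the perturbed trajectories from $B\times Z$ stay in $B\times Z$, and they are those of $\tilde X$ up to a constant time change. In particular, the graph over $B$ is forward invariant. It carries the inward field $\tilde f(y,\tilde\chi(y))$, which is $C^1$-close to $f(y,\chi(y))$. Finally, the time-one image of $B\times Z$ is a compact subset of its interior. Each shadowing trajectory therefore eventually lies over $B$. $\square$

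Throughout the rest of the proof, let
$$\phi(t)=\tanh(t/2),\qquad\psi(t)=\phi(\operatorname{arsinh}t)=\frac{t}{1+\sqrt{1+t^2}}.$$
A binary logit probability with log-odds $t$ equals $(1+\phi(t))/2$. We have $\phi'(0)=\tfrac12$ and $\phi=\phi'\sinh$. The function $\psi$ is odd and increasing, has limits $\pm1$, and satisfies $\psi'(t)\le(1+t^2)^{-1}$.

**Step 1: A globally defined approximation of $F$.** We construct a field
$$F_1(y)=-y+\sum_{j\in J}m_j\,\psi\bigl(a_j\cdot(y,1)\bigr),\qquad m_j\in\mathbb R^d,\ a_j\in\mathbb R^{d+1},$$
with $J$ finite, such that $\|F_1-F\|_{C^1(Q)}<\varepsilon/2$ and
$$\operatorname{sgn}(y_i)\,F_{1,i}(y)<0\quad\text{whenever }|y_i|=\|y\|_\infty\ge1.\tag{5}$$

Extend $F$ smoothly. For some $\alpha>0$, it satisfies (5) on the larger cube $Q'=[-1-\alpha,1+\alpha]^d$. By approximation, choose a finite sum $N$ of the permitted form such that $-y+N(y)$ is within $\varepsilon/4$ of $F$ in $C^1(Q')$ and still satisfies (5) on $Q'$.

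Let $C=\sup_{\mathbb R^d}\|N\|_\infty$, and put
$$W(t)=\psi\bigl(L(t-1-\alpha/2)\bigr)+\psi\bigl(L(t+1+\alpha/2)\bigr).$$
This function is odd and increasing. As $L\to\infty$, it tends to zero in $C^1[-1,1]$, and $W(1+\alpha)\to2$.

For large $L$, the field $F_{1,i}(y)=-y_i+N_i(y)-CW(y_i)$ has the required properties. On $Q'$, the last term only strengthens (5). Outside $Q'$, it dominates $N_i$ in any coordinate with $|y_i|=\|y\|_\infty$.

Set $R=2+\max_i\sum_j|m_{ji}|$ and $B=[-R,R]^d$. Any field sufficiently $C^1$-close to $F_1$ on $B$ satisfies (5) there with a uniform margin, so all its trajectories enter $Q$. It thus reduces to its restriction to $Q$, which is within $\varepsilon$ of $F$.

**Step 2: Realization by pairwise comparisons.** We next build a system of the form
$$\dot U_i=Y_i(U):=\gamma_i+\sum_{k\ne i}w_{ik}\,\phi(U_k-U_i),\qquad i\in I,\tag{6}$$
on the index set $I=\{0,1,\dots,d+1\}\sqcup J$.

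For small $\tau>0$, write $U_i-U_0=\tau y_i$ for $1\le i\le d+1$, and $U_j-U_0=h_j$ for $j\in J$. Set $\dot U_0=0$ and, for $0<\kappa\le1$,
$$
\begin{aligned}
\tau\dot y_i&=-2\phi(\tau y_i)+\tau\sum_{j\in J}m_{ji}\,\phi(h_j-\tau y_i)\qquad(i\le d),\\
\kappa\tau\dot y_{d+1}&=-2\phi(\tau y_{d+1})+\tau,\\
\kappa\dot h_j&=-\phi(h_j)+\frac1\tau\sum_{i=1}^{d+1}a_{ji}\bigl[\phi(h_j)-\phi(h_j-\tau y_i)\bigr].
\end{aligned}
$$
Since $\phi$ is odd, this has the form (6). Denote the field in the coordinates $\zeta=(y_1,\dots,y_{d+1},h)$ by $X$.

Choose $H\ge1$ such that, for all $j$,
$$\sinh H>R\|a_j\|_1,\qquad\phi(H)-R\|a_j\|_1\,\phi'(H-1)\ge\tfrac12.$$
For small $\tau$ we have $\tau R\le1$ and $2\phi(\tau R)\ge\tau(R-\tfrac12)$. Using $|\phi|\le1$ and the mean value theorem, we obtain
$$
\begin{aligned}
\operatorname{sgn}(y_i)\,\dot y_i&\le-\tfrac12&&\text{if }|y_i|\ge R,\\
\operatorname{sgn}(h_j)\,\dot h_j&\le-\tfrac12&&\text{if }|h_j|\ge H\text{ and }\max_i|y_i|\le R.
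\end{aligned}\tag{7}
$$
In particular, $X$ is inward on $B_1=[-R,R]^{d+1}\times[-H,H]^J$.

As $\tau\to0$, the equations converge in $C^1(B_1)$ to
$$
\dot y_i=-y_i+\sum_jm_{ji}\phi(h_j),\qquad
\kappa\dot y_{d+1}=1-y_{d+1},\qquad
\kappa\dot h_j=\phi'(h_j)\Bigl(\sum_{i=1}^{d+1}a_{ji}y_i-\sinh h_j\Bigr).
$$
Treat $(y_{d+1},h)$ as the fast variables. For fixed $y\in\mathbb R^d$, their triangular system has the globally attracting zero
$$y_{d+1}=1,\qquad h_j=\operatorname{arsinh}\bigl(a_j\cdot(y,1)\bigr).$$
Its eigenvalues there are $-1$ and $-\phi'(h_j)\cosh h_j$. For $y\in B$, this zero is interior to $[-R,R]\times[-H,H]^J$. Substituting it into the slow equations gives $F_1$.

Apply Lemma A.2 with the tolerance required at the end of Step 1. Fix $\kappa<\varrho$, and then fix $\tau$ so that the error is below $\varrho/2$. We conclude:

$(\ast)$ *Every field sufficiently $C^1$-close to $X$ on $B_1$ reduces to a field on $Q$ within $\varepsilon$ of $F$.*

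The system (6) is now fixed.

**Step 3: The tree.** Because $\max\{z,1\}<1+r$, we can choose $r_0\in(0,r)$, $z_0>\max\{z,1\}$ and $\mu\in(0,1)$ with
$$\bar\pi:=\frac{z_0+r_0\mu}{1+r_0}<1.$$
Put $D=z_0-\bar\pi=r_0(\bar\pi-\mu)>0$. Fix $\eta>0$ so that all the numbers $\bar\pi-2\eta w_{ik}$ lie in $(0,1)$.

There are two classes $i^+,i^-$ for each $i\in I$. For small $\delta>0$, the menus are as follows.

| Menu | Weight | Payoff |
|---|---|---|
| $\{i^-\}$ | $1$ | $z_0$ |
| $\{i^+\}$ | $1$ | $z_0+\delta\eta\bigl(\gamma_i+\sum_kw_{ik}\bigr)$ |
| $\{i^+,i^-\}$ | $2r_0$ | $\mu$ for both |
| $\{i^+,k^+\}$, $i\ne k$ | $\delta$ | $\bar\pi-2\eta w_{ik}$ for $i^+$, and $\bar\pi-2\eta w_{ki}$ for $k^+$ |

Assumption 2.1 holds, and competitive payoffs lie in $(0,1)$. For small $\delta$, singleton payoffs exceed $z$ and $\bar\rho=r_0+\delta(|I|-1)/2<r$. All these conditions are open.

Put $\mathbf u=\beta(\mathbf v-\bar\pi\mathbf 1)$. As a function of $\mathbf u$, the map $g$ does not depend on $\beta$, and (1) becomes
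$$\dot{\mathbf u}=\beta(g-\bar\pi\mathbf 1)-\mathbf u.$$
Write $u_{i^\pm}=U_i\pm\delta\xi_i/2$ and $\mathbf u^+=(u_{i^+})_{i\in I}$. With $\zeta$ defined from $U$ as in Step 2, the pair $(\zeta,\xi)$ gives linear coordinates on relative valuations. Direct substitution yields
$$
\begin{aligned}
g_{i^+}-\bar\pi&=\frac{-D\phi(\delta\xi_i)+\delta\eta\,Y_i(\mathbf u^+)}{1+r_0+r_0\phi(\delta\xi_i)+\delta\sum_{k\ne i}\sigma^{i^+}_{\{i^+,k^+\}}},\\
g_{i^-}-\bar\pi&=\frac{D\phi(\delta\xi_i)}{1+r_0-r_0\phi(\delta\xi_i)}.
\end{aligned}\tag{8}
$$

Let $\Xi=1+4\eta\sup\|Y\|_\infty/D$, and take $\delta$ small enough that $\phi(\delta\Xi)\ge\delta\Xi/4$. If $|\xi_i|\ge\Xi$, the first numerator in (8) has the sign opposite to $\xi_i$. Hence
$$\operatorname{sgn}(\xi_i)\,(g_{i^+}-g_{i^-})\le-\frac{D\phi(\delta\Xi)}{1+2r_0}\qquad\text{whenever }|\xi_i|\ge\Xi.\tag{9}$$

On the slab $\|\xi\|_\infty\le\Xi$, expanding (8) gives
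$$
g_{i^+}-\bar\pi=\delta\,\frac{\eta Y_i(U)-D\xi_i/2}{1+r_0}+O(\delta^2),\qquad
g_{i^-}-\bar\pi=\delta\,\frac{D\xi_i/2}{1+r_0}+O(\delta^2).
$$
All derivatives of $\phi$ are bounded. The remainders are therefore $O(\delta^2)$ in $C^1$ uniformly over the whole slab, with $U$ unrestricted.

Set $\lambda=\delta\eta/(2+2r_0)$ and $\nu=1/(\lambda\beta)$. Let primes denote derivatives with respect to the time $\lambda\beta t$. On the slab,
$$\zeta'=X(\zeta)+O(\delta)-\nu\zeta,\qquad\delta\,\xi'=2\bigl(Y-D\xi/\eta\bigr)+O(\delta)-\delta\nu\xi.\tag{10}$$
Here $Y$ depends only on $\zeta$. The $O(\delta)$ terms do not depend on $\beta$, and their bounds are uniform in $C^1$.

**Step 4: Global reduction and openness.** We apply Lemma A.2 on $B_1\times[-\Xi,\Xi]^I$, with
$$f=X,\qquad k=2(Y-D\xi/\eta),\qquad\chi=\eta Y/D,$$
and with $\delta$ as the time-scale parameter. The hypotheses on $k$ and $\chi$ hold by inspection. Let $\varrho$ correspond to the tolerance in $(\ast)$.

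Fix $\delta<\varrho$ so that the requirements of Step 3 hold and the $O(\delta)$ terms in (10) have $C^1$ norm below $\min\{\varrho/2,1/4\}$.

Each $g_s$ is a ratio of affine functions of logit probabilities, with denominator at least $q_s$. As a function of $\mathbf u$, it therefore depends continuously on $(p,\pi)$ in the uniform $C^1(\mathbb R^{\mathcal S})$ norm. So there is an open neighborhood $\mathcal U$ of our tree, independent of $\beta$, on which:

- the payoff and load conditions of Step 3 hold;
- the error terms in (10) still have $C^1$ norm below $\min\{\varrho/2,1/4\}$;
- (9) holds with half the margin.

Fix a tree in $\mathcal U$ and any $\beta>0$. The terms involving $\nu$ push every coordinate toward zero. By (9), each trajectory enters the slab in finite time and stays there. By (10) and the first line of (7), every $y_i$ then enters $[-R,R]$ and stays there. By the second line, every $h_j$ then enters $[-H,H]$. The same inequalities show that the field is inward on $B_1\times[-\Xi,\Xi]^I$.

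Finally, choose $\hat\beta$ so that, for $\beta\ge\hat\beta$, the terms involving $\nu$ have $C^1$ norm below $\varrho/2$ on this box. Lemma A.2 and $(\ast)$ reduce the relative dynamics to a field $\tilde F$ on $Q$ within $\varepsilon$ of $F$. Returning to the original time multiplies the field by $\lambda\beta$.

Both embeddings are graphs, so the coordinates on $Q$ are $y_i=(U_i-U_0)/\tau$, as asserted in Section 5.2. $\square$

### A.5 Corollary 1

**Step 1: The target field.** Embed $M$, with codimension at least two, in the interior of the ball of radius $1/2$ about the origin in some $\mathbb R^d$. Let $\mathcal N$ be a thin closed tubular neighborhood of $M$ inside this ball. Lift the Anosov field horizontally to $\mathcal N$ using the normal connection, and add a strong radial contraction. Then $M$ is normally attracting and attracts all of $\mathcal N$.

The ball with $\operatorname{int}\mathcal N$ removed is a connected cobordism from $\partial\mathcal N$ to the sphere. On such a cobordism, critical points of index zero can be cancelled (Milnor, 1965, Theorem 8.1). It therefore carries a Morse function $\Psi$ that is constant and minimal on $\partial\mathcal N$, is constant and maximal on the sphere, and has only interior critical points, all of positive index.

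Use $-\nabla\Psi$ on the cobordism and $-y$ outside the ball. Join the three fields by convex combinations in thin collars, where each of the fields being joined strictly decreases $\Psi$. This gives a smooth inward field $F$ on $Q$. Its chain recurrent set consists of $M$ and finitely many hyperbolic zeros, each with an unstable direction.

**Step 2: Perturbation.** Let $\tilde F$ be sufficiently $C^1$-close to $F$. The zeros persist and remain unstable. By persistence, $M$ continues to a manifold $\tilde M$. By the structural stability of Anosov flows (Anosov, 1967), the flow on $\tilde M$ is topologically equivalent to the given one. In particular, it has no rest point.

The chain recurrent set is upper semicontinuous under perturbation (Conley, 1978). Each limit set of $\tilde F$ is connected and chain recurrent, so it lies in a small isolating neighborhood of $M$ or of one zero. Hence every trajectory either approaches $\tilde M$ or converges to one of the unstable zeros.

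**Step 3: Transfer to CQL.** Apply Theorem 4 to $F$ with small $\varepsilon$. SVE correspond one-to-one to rest points of the relative dynamics. Each such rest point lies in the compact, globally attracting set $\iota(Q)$, so it is the image of a zero of $\tilde F$. The derivative of $\iota$ intertwines the linearized flows. Thus $Dg-I$ has an eigenvalue with positive real part at every SVE.

At a steady state of (2) we have $\Lambda_s/x_s=1$ and $g_s-v_s=0$. Its Jacobian is therefore block triangular, with $Dg-I$ as a diagonal block. This proves (i).

By the center-stable manifold theorem, the initial conditions converging to a linearly unstable rest point form a Lebesgue-null set. There are finitely many rest points, and all other trajectories approach $\iota(\tilde M)$. This proves (ii). $\square$
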